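\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tri}{\mathrm{tri}}
\newcommand{\lin}{\mathrm{span}}
\newcommand{\PLTL}{\mathrm{PLTL}[\mathtt{C}]}
\newcommand{\NFS}{\mathcal{NFS}}
\newcommand{\MC}{\mathrm{MC}(\PLTL,\NFS)}
\newcommand{\np}{\textsc{NP}}
\newcommand{\nexp}{\textsc{NExpTime}}

\title{Accelerating Nonexpansive Integer Piecewise-Affine Loops in Flat Counter Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
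Past LTL model-checking for flat counter systems is \np-complete when updates are translations, and affine loops can be accelerated in Presburger arithmetic when they have the finite monoid property. Neither result covers updates that branch, such as saturation, minimum, maximum or bounded transfer. We show that every piecewise-affine map $f$ with integer coefficients that is nonexpansive for some norm on $\R^n$ can be accelerated: the relation $y=f^k(x)$ is defined by an existential Presburger formula of exponential size. These maps are exactly the continuous integer piecewise-affine maps whose linear parts generate a finite monoid. For flat counter systems whose loops are of this kind, we show that model-checking Past LTL with arithmetical constraints is \nexp-complete. The upper bounds rest on a flattening theorem: every orbit of $f$ consists of exponentially many single steps and iterated translations, with a bound that does not depend on the initial vector.
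\end{abstract}

\section{Introduction}

\paragraph{Flat counter systems}
A counter system is flat when no control state lies on two simple cycles. Such a system can be verified once its loops are \emph{accelerated}, that is, once the effect of $k$ iterations is expressed in Presburger arithmetic with $k$ as a variable~\cite{DFGD}. Two families of loops are classically known to allow this. The first consists of difference bounds and octagonal relations~\cite{CJ,BIK}. The second consists of the affine maps $x\mapsto Ax+b$ with the \emph{finite monoid property}, meaning that $A$ has finitely many powers~\cite{Boigelot,FL}. Other techniques apply to further loops, but they may approximate or leave Presburger arithmetic, see~\cite{FF}.

Demri, Dhar and Sangnier~\cite{DDS} proved that model-checking Past LTL with arithmetical constraints is \np-complete for flat systems whose updates are translations. They asked how far their method extends to richer updates, and they mentioned transfers and the finite monoid property. For affine updates with the latter property, convex guards and propositional Past LTL, Iosif and Sangnier obtained $\Sigma_2^P$-completeness~\cite{IS}.

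\paragraph{Towards loops that branch}
A test inside a loop body destroys flatness. Yet many common instructions contain one:
\[
x:=\max(x-1,0),\qquad x:=\min(x+1,y),\qquad
(x,y):=(\max(x+y-c,0),\ \min(x+y,c)).
\]
The last one pours $x$ into a buffer $y$ of capacity $c$. A body made of such instructions is a piecewise-affine map. The finite monoid property alone says nothing about these maps. Indeed, a deterministic Minsky machine whose location is stored in a counter is a piecewise translation, so its monoid is trivial. The three instructions above are also \emph{continuous}, and we show that continuity is the missing hypothesis.

Some related facts are known. Powers of max-plus matrices are Presburger-definable~\cite{GK}, and bounded model-checking has been developed for max-plus linear systems~\cite{MAA}. One-counter energy games combine minimum and maximum, and their winning sets are semilinear when the energy is one-dimensional~\cite{AAHMKT}. Kohlberg~\cite{Kohlberg} proved that a nonexpansive piecewise-affine map has an invariant half-line, which gives the asymptotic direction of its orbits. For acceleration, however, the initial vector is a variable. The transient part of an orbit is then arbitrarily long, and it has to be described exactly.

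\paragraph{Our contributions}
We consider piecewise-affine maps with integer coefficients that are nonexpansive for some norm on $\R^n$. Equivalently, they are continuous and their linear parts generate a finite monoid (Lemma~\ref{lem:equiv}). We prove the following results.
\begin{enumerate}
\item Every orbit of such a map splits into exponentially many single steps and iterated translations, whatever the initial vector (Theorem~\ref{thm:flat}).
\item The relation $y=f^k(x)$ has an existential Presburger definition of exponential size (Theorem~\ref{thm:acc}). This extends the acceleration theorem of~\cite{Boigelot,FL} from affine maps to continuous piecewise-affine maps. No weaker condition on the set of linear parts suffices for all loop bodies built over that set (Proposition~\ref{prop:nec}).
\item For flat counter systems with such loops and arbitrary linear guards, model-checking Past LTL with arithmetical constraints is \nexp-complete (Theorem~\ref{thm:main}). Hardness holds for reachability of a control state with three loops.
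\end{enumerate}

The proof in~\cite{DDS} uses the fact that linear terms evolve monotonically along a loop. This fails here, since a counter can perform exponentially many oscillations of arbitrarily large amplitude. We approximate an orbit by a polygonal path, and we prove that this path never returns to a cone that it has left, for a family of cones determined by the monoid. This property replaces monotonicity. Approximation by polygonal paths is familiar from fluid models of queues; see~\cite{STG} for piecewise-constant flows that are nonexpansive for the Euclidean norm. We obtain the segments of the path from Kohlberg's theorem. Once loops are flattened, we follow~\cite{DDS} and combine stuttering with small solutions of linear systems.

\section{Flat Counter Systems with Nonexpansive Loops}

We write $\|\cdot\|$ for the sup norm on $\R^n$ and for the induced norm on matrices. The closure, convex hull and linear span of a set $X$ are written $\overline{X}$, $\conv(X)$ and $\lin(X)$. Integers are encoded in binary unless stated otherwise.

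\subsection{Updates}

\begin{definition}[Updates]
An \emph{update} of \emph{magnitude} $B\geq 1$ is a continuous map $f:\R^n\to\R^n$ such that, for every $x$, we have $f(x)=Ax+b$ for some integer matrix $A$ and integer vector $b$ with entries in $[-B,B]$. A \emph{linear part} of $f$ is a matrix $A$ such that $f(x)-Ax$ is constant on a non-empty open set. The update is \emph{nonexpansive} if, for some norm $|\cdot|$, we have $|f(x)-f(y)|\leq|x-y|$ for all $x,y\in\R^n$.
\end{definition}

Updates map $\Z^n$ into $\Z^n$ and are closed under composition. In inputs, each component of an update is given by an expression
\[
e\ ::=\ a\cdot x+c\ \mid\ \min(e,e)\ \mid\ \max(e,e)\qquad(a\in\Z^n,\ c\in\Z).
\]
Every update can be written in this way~\cite{Ovchinnikov}. Updates that use only the terms $\pm x_i+c$ and $c$ are nonexpansive for the sup norm. Resets, transfers and the bounded transfer from the introduction are nonexpansive for the norm $\sum_i|x_i|$.

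\subsection{Counter Systems and Past LTL}

A \emph{guard} is a Boolean combination of constraints $a\cdot x\sim c$, where $a\in\Z^n$, $c\in\Z$ and ${\sim}\in\{<,\leq,=,\geq,>\}$. A \emph{counter system} has a finite set of control states, labelled by sets of propositions, and a finite set of transitions $(q,\gamma,f,q')$, where $\gamma$ is a guard and $f$ is an update. For $x\in\Z^n$ satisfying $\gamma$, this transition leads from the configuration $(q,x)$ to $(q',f(x))$. Runs are infinite. Counters can be kept non-negative by means of guards.

\begin{definition}
$\NFS$ is the class of flat counter systems in which every simple cycle has a state, called its \emph{anchor}, such that the composition of the updates along the cycle, starting at the anchor, is nonexpansive.
\end{definition}

The norm may depend on the cycle, and it is not part of the input.

The logic $\PLTL$ of~\cite{DDS} has propositions and guards as atomic formulae. It is closed under Boolean connectives and the operators next, until, previous and since, with their usual semantics. We write $td(\phi)$ for the temporal depth of $\phi$. The problem $\MC$ is the following.
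\begin{description}
\item[Input:] a system $S\in\NFS$, a configuration $c_0$ and a formula $\phi\in\PLTL$.
\item[Output:] does some run of $S$ from $c_0$ satisfy $\phi$ at position $0$?
\end{description}
We use three known results. In the first two, atomic formulae are read as propositions.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(I)] \emph{\cite[Theorem 3.1]{DDS}} If $k,k'\geq 2\,td(\phi)+5$, then the infinite words $uv^kw$ and $uv^{k'}w$ agree on $\phi$ at position $0$.
\item[(II)] \emph{\cite{LMS}} Whether $uv^\omega$ satisfies $\phi$ is decidable in polynomial time.
\item[(III)] \emph{\cite{BT}} Solvability of linear constraints over the integers is in \np.
\end{enumerate}
\end{theorem}

\section{Fundamental Structures: Cells and Tracks}

In this section, $M$ is a finite monoid of $n\times n$ integer matrices that contains the identity. We put $K=\max_{A\in M}\|A\|$, and we let $\Lambda$ be the set of rows of the matrices in $M$. The set $\Lambda$ contains the unit vectors, and $\lambda A\in\Lambda$ for all $\lambda\in\Lambda$ and $A\in M$.

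\subsection{Cells}

Let $W\in\N$. Two vectors lie in the same \emph{$W$-cell} if they give the same sign ($-$, $0$ or $+$) to every form
\[
(\lambda-\mu)x-c\qquad(\lambda,\mu\in\Lambda,\ c\in\Z,\ |c|\leq 2W).
\]
Cells are convex. The $0$-cells are called \emph{cones}. A cone records the relative order of the numbers $\lambda x$ for $\lambda\in\Lambda$. It is open in its span, and this span is defined by the forms $\lambda-\mu$ that vanish on it. Since $m$ hyperplanes cut $\R^n$ into at most $(2m+1)^n$ faces, there are at most $(2|\Lambda|^2+1)^n$ cones.

Let $M'$ be a submonoid of $M$. An \emph{$(M',W)$-map} is a continuous map $g$ such that, for every $x$, we have $g(x)=Ax+b$ for some $A\in M'$ and some $b\in\Z^n$ with $\|b\|\leq W$.

\begin{lemma}\label{lem:maps}
Let $g$ be an $(M',W)$-map.
\begin{enumerate}
\item[(I)] On the closure of each $W$-cell, $g$ is given by a single such pair $(A,b)$.
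\item[(II)] For all $x,y$, we have $g(y)-g(x)\in\conv(M'(y-x))$. Hence $g$ is nonexpansive for the norm $\max_{A\in M}\|Ax\|$.
\item[(III)] Each $g^k$ is an $(M',kKW)$-map, and so it is $K$-Lipschitz. For every sequence $\eta_0,\eta_1,\ldots$ of vectors,
\[
\|g^k(\eta_0)-\eta_k\|\leq K\sum_{j<k}\|g(\eta_j)-\eta_{j+1}\|.
\]
\item[(IV)] The limit $\hat g(x)=\lim_{s\to+\infty}g(sx)/s$ exists and belongs to $M'x$. Moreover, $\|g(x)-\hat g(x)\|\leq W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I) Two distinct pairs differ in some row, so they take distinct values at every point of an open cell. The sets on which $g$ agrees with the various pairs therefore partition an open cell into finitely many relatively closed sets. By connectedness, only one of them is non-empty. Every cell lies in the closure of an open cell, and $g$ is continuous.

(II) Cut the segment from $x$ to $y$ into subsegments that each lie in the closure of a cell, and apply~(I).

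(III) We have $g^k(x)=A_k\cdots A_1x+\sum_j A_k\cdots A_{j+1}b_j$ for suitable pairs $(A_j,b_j)$. The Lipschitz bound follows from~(II). For the inequality, write $g^k(\eta_0)-\eta_k$ as the sum over $j<k$ of $g^{k-j-1}(g(\eta_j))-g^{k-j-1}(\eta_{j+1})$.

(IV) By~(I), the continuous function $\varepsilon\mapsto\varepsilon g(x/\varepsilon)$ on $(0,1]$ consists of finitely many affine pieces $Ax+\varepsilon b$.
\end{proof}

\begin{lemma}\label{lem:equiv}
An update $f$ of magnitude $B$ is nonexpansive iff its linear parts generate a finite monoid $M$. In that case, $f$ is an $(M,B)$-map.
\end{lemma}

\begin{proof}
If $f$ is nonexpansive for a norm, then its linear parts and their products have operator norm at most $1$ for that norm. Only finitely many integer matrices have this property.

Now suppose that $M$ is finite. Finitely many closed sets $\{x: f(x)=Ax+b\}$, with entries in $[-B,B]$, cover $\R^n$. Those with empty interior are nowhere dense, so the others already cover $\R^n$. Thus $f$ is an $(M,B)$-map, and Lemma~\ref{lem:maps}(II) applies.
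\end{proof}

\subsection{The Size of the Monoid}

From now on, $M$ is generated by matrices with entries in $[-B,B]$. A quantity is \emph{moderate} if it is at most $(2B)^{\mathit{pol}(n)}$ for a polynomial $\mathit{pol}$ that depends on none of the data. A rational vector is moderate if it equals $z/D$, where $z\in\Z^n$ and both $\|z\|$ and the positive integer $D$ are moderate. Moderate quantities are closed under sums, products and powers with exponent polynomial in $n$. We apply these operations a fixed number of times.

By Cramer's rule applied to a minimal face, a non-empty closed polyhedron of dimension polynomial in $n$, defined with moderate integer coefficients, contains a moderate rational vector. We also need a theorem of Bumpus et al.~\cite{BHKST}: if a set of rational $n\times n$ matrices generates a finite monoid, then each element of the monoid is a product of at most $L=2^{O(n^2\log n)}$ generators.

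\begin{lemma}\label{lem:size}
The numbers $K$, $|M|$ and $|\Lambda|$ are moderate.
\end{lemma}

\begin{proof}
It suffices to bound $K$, since $|M|\leq(2K+1)^{n^2}$. The algebra $\mathcal A=\lin(M)$ has a basis $Y_1,\ldots,Y_m$ made of products of fewer than $n^2$ generators. Let
\[
\mathcal I=\{Z\in\mathcal A:\ \tr(ZY)=0\text{ for all }Y\in\mathcal A\}.
\]
This is a two-sided ideal. Its elements are nilpotent, because all their positive powers have trace $0$. An algebra of nilpotent matrices can be put in strictly triangular form, so any product of $n$ elements of $\mathcal I$ is zero.

The eigenvalues of a matrix in $M$ are $0$ or roots of unity, so its trace lies in $[-n,n]$. Given $X\in M$, consider the equations $\tr(SY_j)=\tr(XY_j)$, $j\leq m$, in the coordinates of $S\in\mathcal A$. They have moderate integer coefficients, and $S=X$ is a solution. Hence they have a solution $S(X)$ of moderate norm, and $X-S(X)\in\mathcal I$.

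Write $X=G_1\cdots G_\ell$ with generators $G_j$ and $\ell\leq L$. Let $S_0$ be the identity. For $j\geq1$, put $S_j=S(G_1\cdots G_j)$ and $Z_j=S_{j-1}G_j-S_j\in\mathcal I$. Then
\[
X=S_\ell+\sum_{j=1}^{\ell}Z_j\,G_{j+1}\cdots G_\ell .
\]
Expand each product $G_{j+1}\cdots G_\ell$ in the same way. After $n$ rounds, the unexpanded terms vanish. So $\|X\|\leq C\sum_{i<n}(LC)^i$, where $C$ is a moderate bound on the norms of all the matrices $S_j$ and $Z_j$.
\end{proof}

\subsection{Tracks}

Let $g$ be an $(M,W)$-map with $W$ moderate. A vector $z$ is \emph{stationary} if $\hat g(z)=z$. We write $M_z$ for the submonoid $\{A\in M: Az=z\}$.

\begin{definition}
A cone $\sigma$ is a \emph{track} with \emph{velocity} $v\in\lin(\sigma)$ and \emph{offset} $u\in\R^n$ if
\[
g(x+u)=x+u+v\quad\text{for all }x\in\overline\sigma .
\]
\end{definition}

So $g$ acts as a translation on a shifted copy of $\sigma$. Since $g$ is Lipschitz, every point of $\overline\sigma$ is stationary.

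A track has only one velocity. Indeed, suppose that both $(v,u)$ and $(v',u')$ are suitable. For each $k$, there is $x\in\sigma$ such that $x+jv$ and $x+jv'$ belong to $\sigma$ for all $j\leq k$. Then $g^k(x+u)=x+u+kv$ and $g^k(x+u')=x+u'+kv'$. As all the maps $g^k$ are $K$-Lipschitz, $v=v'$.

We find tracks by applying the following theorem locally.

\begin{theorem}[Kohlberg~\cite{Kohlberg}]\label{thm:kohl}
Let $h:\R^n\to\R^n$ be nonexpansive for some norm, and affine on each of finitely many polyhedra that cover $\R^n$. There are $u_0,v\in\R^n$ such that $h(u_0+tv)=u_0+(t+1)v$ for all $t\geq0$.
\end{theorem}

\begin{lemma}\label{lem:track}
For every stationary $z$, there is a track $\sigma$, with a moderate rational velocity $v$ and a moderate offset, such that:
\begin{enumerate}
\item[(I)] $z+\varepsilon v\in\sigma$ for all sufficiently small $\varepsilon>0$;
\item[(II)] if $z$ lies in the closure of a track with velocity $v^-$, then $v\in\conv(M_zv^-)$.
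\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y$. For all large $s$, the point $sz+y$ stays in one $W$-cell, on which $g$ is given by a pair $(A,b)$. We have $Az=\lim_s g(sz+y)/s=\hat g(z)=z$. Hence the limit
\[
h(y)=\lim_{s\to+\infty}\bigl(g(sz+y)-sz\bigr)
\]
exists and equals $Ay+b$. The map $h$ is $K$-Lipschitz, so it is an $(M_z,W)$-map. By Lemma~\ref{lem:maps}, Theorem~\ref{thm:kohl} applies to $h$ and provides $u_0$ and $v$. Since $h^k(u_0)=u_0+kv$, we have
\begin{equation}\label{eq:rate}
v=\lim_{k\to\infty}h^k(y)/k\quad\text{for every }y.
\end{equation}
Let $\sigma$ be the cone that contains $z+\varepsilon v$ for all small $\varepsilon>0$. Then (I) holds and $v\in\lin(\sigma)$.

\emph{The cone $\sigma$ is a track.} Take $t$ large, and then $s$ large with respect to $t$. The sign of $(\lambda-\mu)(sz+tv+u_0)-c$ is that of the first non-zero number, if any, among
\[
(\lambda-\mu)z,\qquad(\lambda-\mu)v,\qquad(\lambda-\mu)u_0-c .
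\]
So all such points $sz+tv+u_0$ lie in one $W$-cell $\Pi$. A form $\lambda-\mu$ that is positive on $\sigma$ exceeds $2W$ on $\Pi$. Therefore $\Pi+\overline\sigma\subseteq\Pi$, and $\overline\Pi+\overline\sigma\subseteq\overline\Pi$.

Let $(A,b)$ give $g$ on $\overline\Pi$. As above, $Az=z$ and $A(u_0+tv)+b=h(u_0+tv)$ for all large $t$. It follows that $Av=v$ and $Au_0+b=u_0+v$. In particular, $A$ fixes a point of $\sigma$. Each row of the equation $Ax=x$ has the form $(\lambda-\mu)x=0$, so $A$ fixes every point of $\overline\sigma$. Consider the constraints
\[
u\in\overline\Pi,\qquad v'\in\lin(\sigma),\qquad Au+b=u+v' .
\]
Every solution $(u,v')$ satisfies $g(x+u)=x+u+v'$ for all $x\in\overline\sigma$. The pair $(sz+tv+u_0,v)$ is a solution, so $\sigma$ is a track with velocity $v$. The constraints define a closed polyhedron with moderate coefficients, so they also have a moderate solution $(u,v')$. By uniqueness of the velocity, $v'=v$.

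\emph{Proof of (II).} Let $u^-$ be an offset of the given track. Its closure contains $sz$ for all $s>0$, so $h(u^-)=u^-+v^-$. By Lemma~\ref{lem:maps}(II), applied to $h^k$ and $M_z$,
\[
h^{k+1}(u^-)-h^k(u^-)\in\conv(M_zv^-)\quad\text{for all }k .
\]
Average over $k$ and use~\eqref{eq:rate}.
\end{proof}

\section{Flattening Theorem for Nonexpansive Updates}

Let $f$ be a nonexpansive update of magnitude $B$, and let $M$ be the monoid generated by its linear parts. Fix $x\in\R^n$ and put $x_k=f^k(x)$. A \emph{step} is an interval $[a,a+1]$ of $\N$. A \emph{line} with \emph{period} $q\geq1$ and \emph{direction} $d\in\Z^n$ is an interval $[a,a+\ell q]$, where $\ell$ may be infinite, such that $x_{a+jq}=x_a+jd$ for all natural numbers $j\leq\ell$.

\begin{theorem}[Flattening]\label{thm:flat}
For every nonexpansive update $f$ and every $x\in\R^n$, the set $\N$ is a concatenation of a moderate number of steps and lines, and these lines have moderate periods and directions. The bounds do not depend on $x$.
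\end{theorem}

We first move to a stationary point. By Lemma~\ref{lem:maps}(III) and (IV),
\[
\|f^k(y)-\hat f^{\,k}(y)\|\leq kKB\quad\text{for all }y\text{ and }k .
\]
All the points $\hat f^{\,k}(x)$ belong to $Mx$. So there are $k_0\geq0$ and $p\geq1$, with $k_0+p\leq|M|$, such that $z_0=\hat f^{\,k_0}(x)$ is fixed by $\hat f^{\,p}$. Put $g=f^p$ and $W=pKB$. Since $\hat f$ is positively homogeneous, the inequality above gives $\hat g=\hat f^{\,p}$. Hence $z_0$ is stationary for $g$, and $\|x_{k_0}-z_0\|$ is moderate.

Next we define a polygonal path $\xi$ that starts at $z_0$ at time $t_0=0$. Given the stationary point $z_i=\xi(t_i)$, Lemma~\ref{lem:track} provides a track $\sigma_i$ with velocity $v_i$ and offset $u_i$. The path follows $\xi(t)=z_i+(t-t_i)v_i$ until the time $t_{i+1}\in(t_i,\infty]$ at which it leaves $\sigma_i$. If $t_{i+1}$ is finite, then the \emph{corner} $z_{i+1}=\xi(t_{i+1})$ belongs to $\overline{\sigma_i}\setminus\sigma_i$. It is stationary, so the construction goes on. By Lemma~\ref{lem:track}(II),
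\begin{equation}\label{eq:corner}
v_{i+1}\in\conv(M_{z_{i+1}}v_i).
\end{equation}
The following claims are proved in the next subsections.
\begin{description}
\item[(Claim 1)] The tracks $\sigma_i$ are pairwise distinct. Hence $\xi$ has a moderate number of segments, and the last one is unbounded in time.
\item[(Claim 2)] There is a moderate $R$ such that $\|x_{k_0+kp}-\xi(k)\|\leq R$ for all $k\in\N$.
\item[(Claim 3)] Let $q\geq1$, $d\in\Z^n$ and $R'$ be moderate. Suppose that $\|x_{a+jq}-x_a-jd\|\leq R'$ for all $j\leq\ell$, where $\ell$ may be infinite. Then $[a,a+\ell q]$ splits into steps and lines as in Theorem~\ref{thm:flat}.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Consider a segment $i$ such that $[t_i,t_{i+1})$ contains an integer, and let $k$ be the least one. Let $D$ be a moderate positive integer with $Dv_i\in\Z^n$. By (Claim 2), the hypothesis of (Claim 3) holds for
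\[
a=k_0+kp,\qquad q=Dp,\qquad d=Dv_i,\qquad R'=2R,
\]
as long as $k+jD<t_{i+1}$. The intervals obtained in this way cover $\N$, except for the first $k_0$ steps and a moderate number of steps at each corner. We conclude with (Claim 1).
\end{proof}

\subsection{Proof of (Claim 1)}

Suppose that $\sigma_i=\sigma_j$ with $i<j$. Then $v_i=v_j$. Choose $s\in(t_i,t_{i+1})$ and $t\in(t_j,t_{j+1})$. We show that $\xi$ is affine on $[s,t]$. By convexity, this gives $z_{i+1}\in\sigma_i$, a contradiction.

For $\lambda\in\Lambda$, put $X_\lambda(\tau)=\lambda\xi(\tau)$. These functions are in the same relative order at $s$ and at $t$. Each of them has the same slope at $s$ and at $t$. Call a set $\Gamma\subseteq\Lambda$ \emph{closed} if, for all $\tau\in(s,t]$ and $\lambda\in\Gamma$, there is $\mu\in\Gamma$ such that:
\begin{itemize}
\item $X_\mu(\tau)=X_\lambda(\tau)$;
\item the left slope of $X_\mu$ at $\tau$ is at least the right slope of $X_\lambda$ at $\tau$.
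\end{itemize}
The set $\Lambda$ is closed. Away from corners, take $\mu=\lambda$. At a corner $z$, property~\eqref{eq:corner} allows us to take $\mu=\lambda A$ for some $A\in M_z$.

We prove by induction on $|\Gamma|$ that, if $\Gamma$ is closed, then $X_\lambda$ is affine on $[s,t]$ for all $\lambda\in\Gamma$. This suffices, because $\Lambda$ contains the unit vectors.

Let $\Gamma$ be closed and non-empty, and let $\alpha$ be the largest slope at $s$ of a function $X_\lambda$ with $\lambda\in\Gamma$. By closedness, the largest slope cannot increase at a corner. So the functions $Y_\lambda(\tau)=X_\lambda(\tau)-\alpha\tau$, for $\lambda\in\Gamma$, are non-increasing on $[s,t]$. Put
\[
H(\tau)=\{Y_\lambda(\tau):\ \lambda\in\Gamma\text{ and the right slope of }Y_\lambda\text{ at }\tau\text{ is }0\}.
\]
The set $H(\tau)$ changes only at corners. By closedness, each of its elements at a corner is the value of some $Y_\mu$ with left slope $0$, so it was already present just before the corner. Thus $H(t)\subseteq H(s)$.

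Since the relative order is the same at $s$ and $t$, the map $Y_\lambda(s)\mapsto Y_\lambda(t)$ is well defined and strictly increasing. Since the slopes are the same, it sends $H(s)$ onto $H(t)$. A strictly increasing map from a finite set into itself is the identity. So this map fixes every element of $H(s)$.

If $Y_\lambda(s)\in H(s)$, then $Y_\lambda(t)=Y_\lambda(s)$, so $Y_\lambda$ is constant and $X_\lambda$ is affine. Let $\Gamma'$ be the set of the remaining $\lambda\in\Gamma$. For $\lambda\in\Gamma'$, the values $Y_\lambda(s)$ and $Y_\lambda(t)$ lie strictly on the same side of each element of $H(s)$. Being monotone, $Y_\lambda$ never takes a value in $H(s)$. It therefore never meets a function $Y_\mu$ with $\mu\in\Gamma\setminus\Gamma'$, and so $\Gamma'$ is closed. As $H(s)\neq\emptyset$, the set $\Gamma'$ is smaller than $\Gamma$, and the induction hypothesis applies.

Finally, the number of cones is moderate by Lemma~\ref{lem:size}.\qed

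\subsection{Proof of (Claim 2)}

Let $C$ be a moderate bound on all $\|u_i\|$ and $\|v_i\|$. For an integer $k\in[t_i,t_{i+1})$, put $\eta_k=\xi(k)+u_i$. Since $\xi(k)\in\overline{\sigma_i}$, we have $g(\eta_k)=\eta_k+v_i$. This vector equals $\eta_{k+1}$ if $k+1<t_{i+1}$. Otherwise it differs from $\eta_{k+1}$ by at most $4C$, and this happens at most once per segment. If $\xi$ has $m$ segments, then Lemma~\ref{lem:maps}(III) gives
\[
\|g^k(x_{k_0})-\xi(k)\|\leq K\bigl(\|x_{k_0}-z_0\|+C\bigr)+4mKC+C .
\]
This bound is moderate by (Claim 1).\qed

\subsection{Proof of (Claim 3)}

The orbit of $x$ lies in $Mx+\Z^n$. So, for $j\leq\ell$, the deviation $e_j=x_{a+jq}-x_a-jd$ belongs to
\[
E=\{e\in Mx+\Z^n-x_a:\ \|e\|\leq R'\},
\]
a set with at most $|M|(2R'+1)^n$ elements. For $e\in E$, put
\[
\psi_e(j)=f^q(x_a+jd+e)-x_a-(j+1)d,
\]
so that $e_{j+1}=\psi_{e_j}(j)$. By Lemma~\ref{lem:maps}(I) and (III), each $\psi_e$ has a moderate number of affine pieces. On each piece it is constant or injective. In the second case, it takes a value in $E$ at most $|E|$ times.

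We can therefore partition $\{j\in\N: j<\ell\}$ into a moderate number of intervals, on each of which every $\psi_e$ is constant or avoids $E$. On such an interval, $e_{j+1}$ is a function of $e_j$. Hence, after at most $|E|$ terms, the sequence $(e_j)$ is periodic there, with some period $r\leq|E|$. The interval thus yields at most one line, of period $rq$ and direction $rd$, and at most $2|E|q$ remaining steps.\qed

\subsection{Characterizing Iterations with a Presburger Formula}

\begin{theorem}[Acceleration]\label{thm:acc}
Let $f$ be a nonexpansive update. The relation
\[
\{(k,x,y)\in\N\times\Z^n\times\Z^n:\ y=f^k(x)\}
\]
is defined by an existential Presburger formula that can be computed in exponential time from an expression for $f$.
\end{theorem}

\begin{proof}
Let $B\geq1$ bound the constants in the expression. Let $P$ be a moderate bound on the periods and directions in Theorem~\ref{thm:flat}, and let $C\geq2PKB$ be moderate. Write $x\approx y$ if $x$ and $y$ give the same sign to all affine forms with integer coefficients in $[-C,C]$. There is a moderate number of such forms. For $q\leq P$, the map $f^q$ is affine on each class of $\approx$, by Lemma~\ref{lem:maps}.

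For $1\leq q\leq P$ and $\|d\|\leq P$, let $\mathit{Line}_{q,d}(k,x,y)$ be the formula
\[
\exists\ell\geq1\ \bigl(k=q\ell\ \wedge\ y=x+\ell d\ \wedge\ x\approx y-d\ \wedge\ f^q(x)=x+d\ \wedge\ f^q(y-d)=y\bigr).
\]
Here $q$ and $d$ are constants, and $f^q$ is written existentially with $q$ copies of the expression for $f$. If the formula holds, then $z\mapsto f^q(z)-z$ is affine on the segment from $x$ to $y-d$ and equals $d$ at both ends. So $y=f^k(x)$.

Conversely, truncate the decomposition of Theorem~\ref{thm:flat} at time $k$. This adds fewer than $P$ steps. Along a line, each form changes sign at most twice. So each line splits into a moderate number of lines that satisfy some $\mathit{Line}_{q,d}$. The required formula is thus the composition of a moderate number of copies of
\[
(k=0\wedge y=x)\ \vee\ (k=1\wedge y=f(x))\ \vee\ \bigvee_{q,d}\mathit{Line}_{q,d}(k,x,y),
\]
in which the values of $k$ are added up.
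\end{proof}

We saw in the introduction that continuity cannot be dropped. The condition on the monoid is also necessary, in the following sense.

\begin{proposition}\label{prop:nec}
Let $\mathcal G$ be a finite set of $n\times n$ integer matrices. Then $\mathcal G$ generates a finite monoid iff $y=f^k(x)$ is Presburger-definable for every composition $f$ of updates whose linear parts belong to $\mathcal G$.
\end{proposition}

\begin{proof}
If the monoid is finite, then all these updates are nonexpansive for the norm of Lemma~\ref{lem:maps}(II), and Theorem~\ref{thm:acc} applies.

Conversely, let $A$ be a product of matrices from $\mathcal G$. A Presburger-definable function grows at most linearly, so $\|A^kx\|\leq c(1+k+\|x\|)$ for some constant $c$. Letting $x$ grow gives $\|A^k\|\leq c$, so $A$ has finitely many powers. A finitely generated matrix monoid in which every element has finitely many powers is finite~\cite{MZ}.
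\end{proof}

\section{From One Loop to Several Translation Loops}

Fix an instance $(S,c_0,\phi)$ of $\MC$. Let $T$ be the set of the following affine forms: the forms $a\cdot x-c$ for the constraints $a\cdot x\sim c$ in $S$ and $\phi$, and the differences of two affine terms that occur in the same update. A \emph{region} assigns a sign to each form in $T$. We identify it with the convex set of vectors that have these signs. Regions play the role of the term maps of~\cite{DDS}. On a region, each constraint has a fixed truth value and each update agrees with an affine map. Both are computable in polynomial time.

A \emph{letter} is a pair made of a transition and a region that satisfies its guard. The \emph{footprint} of a run records, at each position, the transition taken and the region of the current vector. It determines whether the run satisfies $\phi$.

Let $B$ bound the coefficients in $T$ and the magnitudes of the composed updates along all portions of simple cycles. We can take $B$ at most exponential in the size of the instance.

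\begin{lemma}\label{lem:unfold}
There is a bound $U$, equal to a moderate number times a polynomial in the size of the instance, with the following property. The footprint of every run can be written
\[
w_1^{k_1}\cdots w_{r-1}^{k_{r-1}}w_r^\omega\qquad(k_i\geq1,\quad r\leq U,\quad 1\leq|w_i|\leq U).
\]
Moreover, if $k_i\geq2$ or $i=r$, then all copies of $w_i$ add the same vector $d_i\in\Z^n$ to the counters, and $\|d_i\|\leq U$.
\end{lemma}

\begin{proof}
By flatness, a run never returns to a cycle that it has left. Apart from polynomially many transitions, it therefore consists of at most one block of complete rounds for each cycle, with each round starting at the anchor. Apply Theorem~\ref{thm:flat} to the composed update $f$ of the cycle, and truncate the result if the block is finite. Each step gives a factor with exponent $1$.

Consider a line with period $q$ and direction $d$ that starts at the vector $x$. Its $j$th group of $q$ rounds starts at $x+jd$. Fix a position in the group and a form in $T$. The value of the form at that position is $\theta(x+jd)$, where $\theta$ is the composition of some $f^i$ with $i<q$, a prefix of the cycle, and the form.

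By Lemma~\ref{lem:maps}(III), the continuous function $j\mapsto\theta(x+jd)$ of a real variable agrees at each point with one of a moderate number of affine functions. Cut $\R$ at the zeros of those that are not identically zero. In each open interval so obtained, the three sets where $\theta$ is positive, zero and negative are relatively closed. Hence the sign of $\theta$ is constant on the interval.

Taking all positions and forms into account, we split the line into intervals on which all groups have the same footprint. Their number is at most a moderate number times a polynomial. Each interval gives a factor $w_i^{k_i}$, or the final factor $w_r^\omega$, with $d_i=d$.
\end{proof}

We now describe the runs that have a given factorization. For a word $w$ of letters, let $\mathit{Exec}_w(x,x')$ be the linear system, with fresh variables for the intermediate vectors, which states that $w$ leads from $x$ to $x'$. It requires each vector to lie in the region of its letter, and to be sent to the next vector by the corresponding affine map.

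Given the words $w_i$ and the vectors $d_i$, the system $\mathcal E$ has variables $k_1,\ldots,k_{r-1}$ and $y_1,\ldots,y_r$, where $y_i$ is the vector at the start of the $i$th factor. Its constraints are as follows.
\begin{description}
\item[$\mathcal E_1$:] $y_1$ is the vector of $c_0$.
\item[$\mathcal E_2$:] For a factor with exponent $1$: $\mathit{Exec}_{w_i}(y_i,y_{i+1})$.
\item[$\mathcal E_3$:] For any other finite factor: $y_{i+1}=y_i+k_id_i$, together with $\mathit{Exec}_{w_i}(y_i,y_i+d_i)$ and $\mathit{Exec}_{w_i}(y_{i+1}-d_i,y_{i+1})$.
\item[$\mathcal E_4$:] $\mathit{Exec}_{w_r}(y_r,y_r+d_r)$ and $\mathit{Exec}_{w_r}(y_r+d_r,y_r+2d_r)$. In addition, let $z$ and $z'$ be the vectors at the same position in these two copies. For each form $\theta\in T$, we require $\theta(z')\geq\theta(z)$ if the region at that position makes $\theta$ positive, and $\theta(z')\leq\theta(z)$ if it makes $\theta$ negative.
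\end{description}

\begin{lemma}\label{lem:system}
Suppose that the transitions of $w_1^{k_1}\cdots w_r^\omega$ form a path from the state of $c_0$. Then $\mathcal E$ has an integer solution with these values $k_i$ iff this word is the footprint of a run from $c_0$ in which each copy of a repeated word $w_i$ adds $d_i$.
\end{lemma}

\begin{proof}
Apply the affine maps of the letters of $w_i$ to $y_i+jd_i$. All the resulting vectors are affine functions of $j$. Hence the set of those $j$ for which $\mathit{Exec}_{w_i}(y_i+jd_i,y_i+(j+1)d_i)$ holds is an interval. For a finite factor, it suffices to check the first and last copies, which $\mathcal E_3$ does.

An affine function of $j$ keeps its sign on $\N$ iff it has the same sign at $0$ and $1$ and does not move towards zero. This is what $\mathcal E_4$ requires for the last factor.
\end{proof}

\section{Model-checking $\PLTL$ over Nonexpansive Flat Systems}

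\subsection{Upper Bound}

Put $\kappa=2\,td(\phi)+5$.

\medskip
\noindent\textbf{Algorithm 1} (inputs $S$, $c_0$, $\phi$).
\begin{enumerate}
\item Guess $r$, the words $w_i$ and the vectors $d_i$ within the bound $U$.
\item Guess $\kappa_1,\ldots,\kappa_{r-1}\in[1,\kappa]$.
\item Check that the transitions of $w_1^{\kappa_1}\cdots w_{r-1}^{\kappa_{r-1}}w_r^\omega$ form a path from the state of $c_0$, and that this word satisfies $\phi$.
\item Build $\mathcal E$, treating the factors with $\kappa_i=1$ by $\mathcal E_2$. Add $k_i=\kappa_i$ if $\kappa_i<\kappa$, and $k_i\geq\kappa$ otherwise.
\item Check that the resulting system has an integer solution.
\end{enumerate}

\begin{lemma}\label{lem:upper}
Algorithm~1 runs in nondeterministic time polynomial in $U$ and the size of the instance. It has an accepting computation iff some run from $c_0$ satisfies $\phi$.
\end{lemma}

\begin{proof}
The time bound follows from Theorem~\ref{thm:known}(II) and (III). By Theorem~\ref{thm:known}(I), applied once per factor, replacing each exponent $k_i$ by $\min(k_i,\kappa)$ does not change the truth of $\phi$. Nor does it change whether the transitions form a path.

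If the algorithm accepts, then Lemma~\ref{lem:system} provides a run, and this run satisfies $\phi$. Conversely, given a run that satisfies $\phi$, guess the factorization of Lemma~\ref{lem:unfold} and $\kappa_i=\min(k_i,\kappa)$. All the checks then succeed.
\end{proof}

\subsection{Lower Bound}

We store an exponentially long assignment in the residues of one number $N$, as in lower bounds for parametric timed automata~\cite{BO}. The difficulty is to read $N$ exponentially many times with a single nonexpansive loop. We do so by doubling the frequency of a triangular wave repeatedly. Functions with exponentially many breakpoints, built with minimum and maximum, also appear in one-clock priced timed games~\cite{FIS}. Here the distance between breakpoints has to be proportional to $N$, which is not a constant of the system.

\begin{lemma}\label{lem:lower}
$\MC$ is \nexp-hard. This holds for reachability of a control state in systems with three simple cycles whose updates use only $\min$, $\max$ and the terms $\pm x_i+c$ and $c$.
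\end{lemma}

\begin{proof}
We reduce from succinct 3SAT, which is \nexp-complete~\cite{PY}. An instance is a circuit that, given $i\in[1,2^m]$, outputs the $i$th clause of a formula with $2^m$ clauses over $2^m$ variables.

\emph{Waves.} Let $\tri$ be the function of period $4$ with $\tri(s)=s$ on $[-1,1]$ and $\tri(s)=2-s$ on $[1,3]$. The \emph{wave} with slope $\alpha$, quarter-period $\tau$ and delay $\delta$ is
\[
t\mapsto\alpha\tau\,\tri(t/\tau-\delta).
\]
For $\rho\in\{1/2,1/4\}$, its \emph{$\rho$-follower} is the wave with slope $\rho\alpha$, quarter-period $\tau$ and delay $\delta+1-\rho$.

The follower lies below the wave while it rises, and above the wave while it falls. To see this, normalize so that $\alpha=\tau=1$ and $\delta=0$. The follower rises on $[-\rho,2-\rho]$ and agrees with $\tri$ at both ends, and $\tri$ is concave there. It falls on $[2-\rho,4-\rho]$ and again agrees with $\tri$ at both ends, and $\tri$ is convex there.

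Suppose that the follower changes direction only at integer times. If a counter $x$ holds the wave at time $t$, and $y$ holds the follower at time $t-1$, then
\begin{equation}\label{eq:follow}
y:=\max(y-\rho\alpha,\ \min(y+\rho\alpha,\ x))
\end{equation}
sets $y$ to the value of the follower at time $t$.

\emph{Doubling the frequency.} Start from a wave with delay $0$. Eight successive $1/2$-followers give a wave $a$ with slope $\alpha/256$ and delay $4$. Four successive $1/4$-followers give a wave $b$ with the same slope and delay $3$. Up to a common factor, $a=\tri(s)$ and $b=\tri(s+1)$, where $s=t/\tau$. The expression
\begin{equation}\label{eq:double}
\max(\min(a,b),\ \min(-a,-b))
\end{equation}
equals $\min(s,1-s)$ on $[0,1]$ and $-\min(s-1,2-s)$ on $[1,2]$, and it has period $2$. So it equals $\tri(2s)/2$. In other words, it is the wave with slope $\alpha/256$, quarter-period $\tau/2$ and delay $0$.

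\emph{The system.} Put $h=m+3$ and let $N\geq1$. For $i\in[0,h]$, let $\Omega_i$ be the wave with slope $256^{h-i}$, quarter-period $\tau_i=2^{h+2-i}N$ and delay $0$. We use one counter for each $\Omega_i$, and twelve counters for the followers between $\Omega_i$ and $\Omega_{i+1}$. All slopes are integers, all delays are multiples of $1/4$, and $4N$ divides every $\tau_i$. So all these waves change direction at integer times. Their values at time $0$ form a vector $Nc$, where $c$ is an integer vector that is computable in polynomial time and does not depend on $N$.

Initially all counters are zero. The first cycle is a self-loop that adds $c$, and its exit transition adds $c$ once more. This chooses $N$. The second cycle has one transition per assignment. It first adds $256^h$ to the counter of $\Omega_0$. It then applies \eqref{eq:follow} and \eqref{eq:double}, level by level. Since $\Omega_0$ is linear on $[0,\tau_0]$, every counter holds the value of its wave after $t\leq\tau_0$ rounds. The cycle next computes the bit $\min(\max(\Omega_h,0),1)$. During rounds $1$ to $\tau_0$, this bit spells the word
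\[
\bigl(1^{8N-1}\,0^{8N+1}\bigr)^{2^{m+1}}.
\]
The rest of the cycle feeds the bit to a deterministic automaton, described below. The state of the automaton consists of polynomially many bits, which are initially zero. Its transition function is a Boolean circuit of polynomial size, which we evaluate with $\min$, $\max$ and $1-x$, using one counter per gate. When the automaton has accepted, a guard allows the system to leave the cycle for the target state. That state carries the third cycle, an idle self-loop. All updates are nonexpansive for the sup norm.

\emph{The automaton.} Let $\pi_j$ be the $j$th odd prime. For $j\leq2^m$, it has $O(m)$ bits and is computable in polynomial space. During the $i$th block of zeros, the automaton simulates, one step per letter, a polynomial-space computation of the $i$th clause and of the primes of its three variables. It waits if it finishes early, and it rejects if the block ends first. It then counts the length of the next block of ones modulo these primes. It takes variable $j$ to be true iff $\pi_j$ divides this length, and it rejects if the clause is false. It accepts once all $2^m$ clauses have been checked. Acceptance and rejection are permanent, and one of them occurs by round $\tau_0$.

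\emph{Correctness.} All blocks of ones have length $8N-1$, so all clauses are tested against the same assignment. Thus the formula is satisfiable if the target is reachable. Conversely, take a satisfying assignment. By the Chinese remainder theorem, there are arbitrarily large $N$ such that $8N-1$ is congruent to $0$ modulo $\pi_j$ if variable $j$ is true, and to $1$ otherwise. For large enough such $N$, every computation finishes within its block of zeros, and the automaton accepts.
\end{proof}

Since $U$ is at most exponential, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give the exact complexity.

\begin{theorem}\label{thm:main}
$\MC$ is \nexp-complete.
\end{theorem}

\subsection{A Special Case and a Branching-Time Consequence}

\begin{corollary}\label{cor:np}
Fix the number of counters. Restrict $\MC$ to instances with constants in unary in which the updates of each simple cycle are nonexpansive for a common norm. This problem is \np-complete.
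\end{corollary}

\begin{proof}
The linear parts of the updates of a cycle generate a finite monoid. By Lemma~\ref{lem:size}, its entries are polynomially bounded. As in Lemma~\ref{lem:maps}(III), the compositions along the cycle then have polynomial magnitude. So $B$ and $U$ are polynomial, and Lemma~\ref{lem:upper} applies. Hardness holds without counters~\cite{KF,DDS}.
\end{proof}

\begin{corollary}
Model-checking $\mathrm{CTL}^\star$ with arithmetical constraints is decidable over $\NFS$.
\end{corollary}

\begin{proof}
By~\cite{DFGD}, the problem is decidable for flat systems with functional Presburger transitions, provided that the relation ``$k$ rounds lead from $x$ to $y$'' has a computable Presburger definition for each cycle. For rounds that start at the anchor, Theorem~\ref{thm:acc} gives such a definition, with the guards checked by universal quantification over the intermediate rounds. For another state of the cycle, add the path to the anchor and the path back.
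\end{proof}

\section{Conclusion}

We have shown that the finite monoid property allows exact acceleration of integer piecewise-affine loops, provided that they are continuous. The key fact is that the polygonal path which approximates an orbit visits each cone at most once. As a result, the method of~\cite{DDS} extends to these loops at the cost of one exponential, and the lower bound shows that this cost is inherent. Figure~\ref{fig:summary} compares the results.

We leave two questions open. The first is the complexity of Past LTL for a fixed number of counters with constants in binary. The second is the exact complexity of $\mathrm{CTL}^\star$ over $\NFS$.

\begin{figure}[h]
\centering\footnotesize
\begin{tabular}{|l|l|l|}
\hline
Loops & Atomic formulae & Past LTL model-checking\\
\hline\hline
translations & propositions, guards & \np-complete~\cite{DDS}\\
\hline
affine, finite monoid, convex guards & propositions & $\Sigma_2^P$-complete~\cite{IS}\\
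\hline
nonexpansive updates & propositions, guards & \textbf{\nexp-complete} (Theorem~\ref{thm:main})\\
\hline
common norm per cycle, fixed $n$, unary & propositions, guards & \np-complete (Corollary~\ref{cor:np})\\
\hline
\end{tabular}
\caption{Summary: complexity for flat counter systems.}
\label{fig:summary}
\end{figure}

\end{document}
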